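# Fewer than d+1 Queries: Sharp Dynamic Regret bounds against a Completely Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In online convex optimization with $k$-point bandit feedback, a player repeatedly chooses points $y_{t,1},\dots,y_{t,k}$ from a convex set $\mathcal K\subseteq\mathbb R^d$. An adversary chooses a loss $\ell_t$, and the player sees only the $k$ values $\ell_t(y_{t,i})$. The adversary is *completely adaptive* if it may choose $\ell_t$ after seeing the queries of round $t$. Writing $x_t^*$ for the minimizer of $\ell_t$, the dynamic regret and the path length are

$$Regret_T=\frac1k\sum_{t=1}^T\sum_{i=1}^k\ell_t(y_{t,i})-\sum_{t=1}^T\ell_t(x_t^*),\qquad P_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$

Agarwal et al. [2010] showed that $d+1$ queries recover the full-information static regret against this adversary, whereas a single query cannot compete with it. For strongly convex and smooth losses, Online Gradient Descent (OGD) has dynamic regret $O(1+P_T)$ [Mokhtari et al., 2016]. Kimpara [2020] combined the two methods to study dynamic regret with $d+1$ queries. This leaves the range $2\le k\le d$, in which the adversary always knows a direction that the player is not measuring. We ask what the missing queries cost.

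**Definition 1. $k$-point tracking constant.** For losses with smoothness $L$ and condition number $\kappa$ (Section 2.1), let $C(d,k,\kappa)$ be the infimum of all $C$ with the following property. For every $T$, some possibly randomized algorithm guarantees

$$\mathbb E\,Regret_T\le C\,L\,(1+\mathbb E P_T)$$

against every completely adaptive adversary.

Let $\rho=(\kappa-1)/(\kappa+1)$. We determine the growth of $C$ in two regimes.

**High dimension.** Fix $\kappa>1$, and let $d\to\infty$ with $k\ge2$ and $k/d\to\beta$. There is a sharp threshold at $\beta=\rho^2$. If $\beta>\rho^2$, then $C$ stays bounded (Theorem 2). If $\beta\le\rho^2$, then (Theorem 3)

$$\lim_{d\to\infty}\frac1d\log C(d,k,\kappa)=\frac\beta2\log\frac{\beta}{\rho^2}+\frac{1-\beta}2\log\frac{1-\beta}{1-\rho^2}.$$

In particular, for any fixed $k\ge 2$ the constant is $\big(\frac{\kappa+1}{2\sqrt\kappa}\big)^{d+o(d)}$.

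**Fixed dimension.** For $2\le k\le d$ and $\kappa\ge2$, the constant is $\kappa^{(d+2-k)/2}$ up to a factor $O_d(\log^2\kappa)$ (Theorem 4). For $k=d+1$ it is $O(1)$. So, up to logarithms, the first missing query costs a factor $\kappa$ and each further one costs a factor $\sqrt\kappa$.

The lower bounds hold for randomized players and use only quadratic losses. The upper bounds are attained by deterministic players.

To our knowledge, the threshold, the exponent and the power of $\kappa$ are new. Dynamic regret bounds for two-point feedback [Yang et al., 2016; Yu et al., 2026] and high-probability static bounds [Ye, 2026] need the current random direction to be hidden from the adversary. Lower bounds for deterministic derivative-free optimization [Kerger, 2026; Wu et al., 2026] concern one fixed function and are polynomial in $d$.

Our main tool is a geometric statement, Lemma 5. It says that, on the exponential scale, no distribution of candidate minimizers is harder to cut down than a rotation-invariant one. It is related in spirit to conical density theorems for general measures [Csörnyei et al., 2010]. Here we need the sharp dependence on $d$, and we need it for every answer the adversary might give.

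## 2 Preliminaries

### 2.1 Problem Setting

Norms are Euclidean, and $B(x,R)$ is the closed ball with center $x$ and radius $R$.

**Assumption 1.** The action set $\mathcal K$ is the unit ball $\mathcal B=B(0,1)$.

**Assumption 2.** Each $\ell_t:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The player knows $\mu$ and $L$, and $\kappa=L/\mu>1$.

**Assumption 3.** The unconstrained minimizer $x_t^*$ of $\ell_t$ lies in $\mathcal K$.

Assumption 3 is the vanishing gradient condition of Yang et al. [2016]. Our upper bounds use it, and we do not treat minimizers with nonzero gradient. Under this condition, Yang et al. show that OGD with exact gradients and step size $1/(2L)$ has regret at most $8L(1+P_T)$ on $\mathcal B$. That update is nonexpansive, and $d+1$ queries approximate a gradient to any desired accuracy. Hence $C(d,d+1,\kappa)\le8$.

Throughout,

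$$m=k-1,\qquad \eta=\frac2{L+\mu},\qquad \alpha=\sqrt{1-\rho^2}=\frac{2\sqrt\kappa}{\kappa+1}.$$

The letter $S$ denotes an $m$-dimensional linear subspace. The orthogonal projections onto $S$ and $S^\perp$ are $\Pi_S$ and $\Pi_S^\perp$. An $s$-net of a set is a maximal $s$-separated subset. For a set inside a ball of radius $R$, it has at most $(1+2R/s)^d$ points.

### 2.2 Probes and phases

Our algorithms use the forward differences of Agarwal et al. [2010], restricted to a subspace, with the shrinkage of Flaxman et al. [2005].

**Lemma 1.** Given $x\in\mathcal K$ and $S$, one round with all queries within $1/T$ of $x$ yields a vector $w\in S$ such that the function

$$V(b):=\|\Pi_Sb-w\|-\rho\|b-x\|$$

satisfies $V(x_t^*)\le\alpha/T$.

*Proof.* Let $\delta=\alpha/(3T\sqrt d)$ and $x'=(1-\delta)x$, and let $e_1,\dots,e_m$ be an orthonormal basis of $S$. Query $x'$ and the points $x'+\delta e_i$, and set

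$$\tilde g=\frac1\delta\sum_{i=1}^m\big(\ell_t(x'+\delta e_i)-\ell_t(x')\big)e_i,\qquad w=\Pi_Sx-\eta\tilde g.$$

By smoothness, $\eta\|\tilde g-\Pi_S\nabla\ell_t(x)\|\le(\sqrt m+2)\delta\le\alpha/T$. The standard contraction estimate [Nesterov, 2004, Theorem 2.1.15] gives $\|x-\eta\nabla\ell_t(x)-x_t^*\|\le\rho\|x-x_t^*\|$. Project onto $S$ and add the two bounds. □

We call such a round the *probe* $(x,S)$, with *base point* $x$, *answer* $w$ and *violation* $V$. The function $V$ is 2-Lipschitz.

Rounds are grouped into *phases*. A phase starts from a point $x\in\mathcal K$, makes probes, and outputs the starting point $x^+\in\mathcal K$ of the next phase. The first phase starts from $0$. Within a phase, let $a$ be the minimizer in its first round, and put

$$v=\|x-a\|,\qquad \Delta=\frac1T+\max_{t\text{ in the phase}}\|x_t^*-a\|.$$

By Lemma 1, every probe of the phase satisfies

$$V(a)\le2\Delta.\tag{1}$$

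**Lemma 2.** Let $C_1,C_2\ge1$ and $\theta\in(0,1]$. Suppose that every phase uses between $1$ and $N$ probes, that its base points lie within $C_1v+C_2\Delta$ of $a$, and that $\|x^+-a\|\le(1-\theta)v+C_2\Delta$. Then

$$Regret_T\le\frac{4NC_1C_2}{\theta}\,L(1+P_T).$$

*Proof.* Complete the last phase by repeating $\ell_T$, and index the phases by $j$. There are at most $T$ of them, so $\sum_j\Delta_j\le1+P_T$. We have $v_1\le1$ and

$$v_{j+1}\le(1-\theta)v_j+C_2\Delta_j+\|a_{j+1}-a_j\|.$$

Summing gives $\theta\sum_jv_j\le(C_2+1)(1+P_T)$. Since $\mathcal K$ has diameter 2, a query $y$ in phase $j$ has regret at most

$$\tfrac L2\|y-x_t^*\|^2\le L\|y-x_t^*\|\le L\big(C_1v_j+(C_2+1)\Delta_j\big).$$

Sum over the rounds of all phases. □

### 2.3 Random subspaces

For a unit vector $u$ and a uniformly random $S$, let $p(\tau)=\Pr[\|\Pi_Su\|>\tau]$. For $0<\tau<1$ and $0\le\beta\le\tau^2$, with $0\log0=0$, let

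$$I(\beta,\tau)=\frac\beta2\log\frac\beta{\tau^2}+\frac{1-\beta}2\log\frac{1-\beta}{1-\tau^2}.$$

**Lemma 3.** Let $1\le m<d$. In (a) and (b), fix $\tau\in(0,1)$ and let $d\to\infty$ with $m/d\to\beta<\tau^2$.

(a) $p(\tau)=\exp(-dI(\beta,\tau)+o(d))$.

(b) Let $\beta>0$, fix $n$, and let $W$ be a subspace of dimension at most $n$. With probability at least $\exp(-ndI(\beta,\tau)-o(d))$, every $u\in W$ satisfies $\|\Pi_Su\|\ge\tau\|u\|$.

(c) For a unit vector $u$ and $s\in(0,1]$, we have $\Pr[\|\Pi_S^\perp u\|\le s]=\Theta_d(s^{d-m})$.

*Proof.* The variable $\|\Pi_S^\perp u\|^2$ has the $\mathrm{Beta}(\frac{d-m}2,\frac m2)$ law, which gives (c). The upper bound in (a) follows from $p(\tau)\le\exp(-dI(m/d,\tau))$, valid for $m/d<\tau^2$ [Dasgupta and Gupta, 2003, Lemma 2.2].

For (b), we may assume $\dim W=n$. Let the columns of $U$ be an orthonormal basis of $W$. Once $n\le\min(m,d-m)$, the matrix $Q=U^\intercal\Pi_SU$ has the matrix beta law [Muirhead, 1982, Section 3.3]. Its density on $0\prec Q\prec \mathrm{Id}$ is proportional to

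$$\det(Q)^{(m-n-1)/2}\det(\mathrm{Id}-Q)^{(d-m-n-1)/2}.$$

Put $\psi(s)=\frac\beta2\log s+\frac{1-\beta}2\log(1-s)$ and fix $\tau'\in(\tau,1)$. The displayed expression is at most $e^{nd\psi(\beta)+o(d)}$ everywhere. It is at least $e^{nd\psi(\tau'^2)-o(d)}$ on the open set of matrices with spectrum in $(\tau^2,\tau'^2)$. Neither this set nor the whole domain depends on $d$. Since $\psi(\beta)-\psi(\tau^2)=I(\beta,\tau)$, letting $\tau'\downarrow\tau$ proves (b). With $n=1$ it also proves the lower bound in (a) for $\beta>0$.

For $\beta=0$, use that $S$ contains a uniformly random line. A coordinate of a random unit vector has density proportional to $(1-s^2)^{(d-3)/2}$. So $p(\tau)\ge(\tau'-\tau)(1-\tau'^2)^{(d-3)/2}$ for $d\ge3$, and we again let $\tau'\downarrow\tau$. □

## 3 A lower bound for k queries per round

Our adversary answers every query $y$ with the value $\frac{\alpha^2}{2\eta}\|y\|^2$, so the player learns nothing. The next lemma identifies minimizers that are compatible with these answers.

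**Lemma 4.** Let $1\le m<d$, let $A$ be a translate of $S$, and let $b$ satisfy $\alpha\|\Pi_Sb\|\le\rho\,\mathrm{dist}(b,A)$. There is a quadratic $\ell$ satisfying Assumption 2, with minimizer $b$, such that for all $y\in A$,

$$\ell(y)=\frac{\alpha^2}{2\eta}\|y\|^2\qquad\text{and}\qquad\ell(y)-\ell(b)\ge\frac L4\mathrm{dist}(b,A)^2.$$

*Proof.* Write $A=x_A+S$ with $x_A\perp S$. Write $u=b-x_A=se+hf$, where $e\in S$ and $f\in S^\perp$ are unit vectors, $s=\|\Pi_Sb\|$ and $h=\mathrm{dist}(b,A)$. Put $\omega=\alpha^2s/(\rho h)\in[0,\alpha]$. If $h=0$, then $s=0$ and we put $\omega=0$. Define

$$M=\rho\Pi_S-\rho\Pi_S^\perp+\omega(ef^\intercal+fe^\intercal),\qquad H=(\mathrm{Id}-\rho M)/\eta.$$

Since $\|M\|=\sqrt{\rho^2+\omega^2}\le1$, the spectrum of $H$ lies in $[\frac{1-\rho}\eta,\frac{1+\rho}\eta]=[\mu,L]$. Direct computation gives

$$\eta\,\Pi_SH\Pi_S=\alpha^2\Pi_S,\qquad \eta Hu=\big((1+\rho^2)h-\rho\omega s\big)f.$$

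As $\rho\omega s\le\rho\alpha s\le\rho^2h$, we get $u^\intercal Hu\ge h^2/\eta\ge Lh^2/2$. For $y=x_A+z$ with $z\in S$,

$$\tfrac12(y-b)^\intercal H(y-b)=\frac{\alpha^2}{2\eta}\|z\|^2+\tfrac12u^\intercal Hu.$$

Since $\|y\|^2=\|z\|^2+\|x_A\|^2$, adding a suitable constant to this quadratic gives $\ell$. □

**Theorem 1.** For $2\le k\le d$ and $\kappa>1$,

$$C(d,k,\kappa)\ge\frac{(d+1-k)\,\rho^2}{16(d+2)}\cdot\frac1{\alpha\,p(\rho)}.$$

*Proof.* Draw $b$ uniformly from $B(0,\rho/2)$. In round $t$, choose by a fixed rule an $m$-dimensional affine subspace $A_t$ containing the queries. Let $S_t$ be its direction. Call the round *exposed* if $\alpha\|\Pi_{S_t}b\|>\rho\,\mathrm{dist}(b,A_t)$.

In an unexposed round set $x_t^*=b$. In an exposed round, obtain $x_t^*$ by moving $b$ a distance $\alpha/2$ orthogonally away from $A_t$. In both cases $x_t^*$ lies in $\mathcal K$ and satisfies the hypothesis of Lemma 4. Let $\ell_t$ be the resulting quadratic. The feedback never depends on $b$, so $A_t$ is independent of $b$.

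Condition on $A_t$ and $\Pi_{S_t}b$. Then $\Pi_{S_t}^\perp b$ is uniform on a ball centered at the origin of $S_t^\perp$. The round is exposed when this vector falls in a ball of radius $\alpha\|\Pi_{S_t}b\|/\rho$ around $x_{A_t}$. Two balls of given radii overlap most when they are concentric. For $x_{A_t}=0$, exposure means $\|\Pi_{S_t}b\|>\rho\|b\|$. So each round is exposed with probability at most $p(\rho)$, and

$$\mathbb EP_T\le2\sum_t\mathbb E\|x_t^*-b\|\le\alpha\,p(\rho)\,T.$$

Since $b$ has mean zero,

$$\mathbb E\,\mathrm{dist}(x_t^*,A_t)^2\ge\mathbb E\,\mathrm{dist}(b,A_t)^2\ge\mathbb E\|\Pi_{S_t}^\perp b\|^2=\frac{(d-m)\rho^2}{4(d+2)}.$$

By Lemma 4, the expected regret is at least $LT/4$ times the last quantity. Let $T\to\infty$. □

**Remark.** The factor $1/p(\rho)$ appears even when $P_T=0$. Keep $x_t^*=b$ throughout, and use Lemma 4 until the first exposed round. Consider the run in which every answer is $\frac{\alpha^2}{2\eta}\|y\|^2$. With probability at least $1/2$, none of its first $T_0=\lfloor1/(2p(\rho))\rfloor$ rounds is exposed, and then the true run agrees with it on those rounds. Each of its queries is within $\rho/4$ of $b$ with probability at most $2^{-d}\le1/4$. By strong convexity, the expected regret is at least $\mu\rho^2\min(T,T_0)/128$.

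## 4 Projected Gradient Descent above the threshold

> **Algorithm 1** One phase of block OGD
>
> **Input:** Starting point $x$ and number of blocks $q$.
>
> 1. For $i=0,\dots,q-1$, let $S_i$ be spanned by the $m$ cyclically consecutive coordinate vectors starting at index $\lfloor id/q\rfloor$, with indices taken modulo $d$. Probe $(x,S_i)$ to obtain $\tilde g_i$ and $w_i$.
> 2. Output $x^+=proj_{\mathcal K}\big(x-\frac\eta q\sum_i\tilde g_i\big)$.

When $m/d>\rho^2$, ordinary block gradient steps suffice.

**Theorem 2.** Let $k\le d+1$ and $g:=(k-1)/d-\rho^2>0$. With $q=\lceil2/g\rceil$, Algorithm 1 guarantees

$$Regret_T\le\frac{96}{g^2}\,L(1+P_T).$$

*Proof.* Coordinate $j$ belongs to block $i$ exactly when $id/q\in[j-m+1,j+1)$ modulo $d$. So each coordinate belongs to at least $\lfloor qm/d\rfloor$ blocks, and

$$\frac1q\sum_i\Pi_{S_i}\succeq\Big(\frac md-\frac1q\Big)\mathrm{Id}\succeq\Big(\rho^2+\frac g2\Big)\mathrm{Id}.$$

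We have $x-\eta\tilde g_i=\Pi_{S_i}^\perp x+w_i$. By (1),

$$\|x-\eta\tilde g_i-a\|\le\sqrt{\|\Pi_{S_i}^\perp(x-a)\|^2+\rho^2v^2}+2\Delta.$$

Average over $i$ and use concavity of the square root. Projection onto $\mathcal K$ does not increase the distance to $a$, so

$$\|x^+-a\|\le\sqrt{1-g/2}\;v+2\Delta\le(1-g/4)v+2\Delta.$$

Apply Lemma 2 with $N=q\le3/g$, $C_1=1$, $C_2=2$ and $\theta=g/4$. □

## 5 βd point feedback below the threshold

In this section $\kappa$ is fixed, $m\ge1$, and $d\to\infty$ with $m/d\to\beta\in[0,\rho^2]$. Fix $\varepsilon>0$, and write

$$I=I(\beta,\rho),\qquad \varphi=e^{-d(I+\varepsilon)}.$$

As in the halving algorithm [Littlestone, 1988], the player keeps a finite set of candidates and deletes those that violate an answer. Against the answer $w=\Pi_Sx$, a random subspace rules out any given candidate other than $x$ with probability $p(\rho)$. The difficulty is that the adversary may choose another answer in order to spare those candidates. We show that this freedom is worth only a subexponential factor.

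**Lemma 5.** For every $\nu\in(0,1)$ there is $\gamma\in(0,\nu]$ such that the following holds for all large $d$. Let $E$ be a finite nonempty subset of a ball of radius $R$. Suppose that $|E\cap B(b,\nu R)|<\varphi|E|$ for every $b\in E$. Then there is a probe $(x,S)$ with $x\in\mathrm{conv}\,E$ such that, for every $w\in S$, at least $\varphi|E|$ points $b\in E$ have $V(b)>\gamma R$.

*Proof.* Translate and scale so that $E\subseteq\mathcal B$ and $R=1$. Let $\pi$ be the uniform distribution on $E$. We may allow any $x\in\mathbb R^d$, because projecting $x$ onto $\mathrm{conv}\,E$ cannot decrease $V(b)$ for any $b\in E$ and any $w$.

*Case $\beta>0$.* Choose $\tau\in(\rho,1)$ with $I(\beta,\tau)\le I+\varepsilon/2$, and put $\rho'=(\rho+\tau)/2$. Choose $\zeta>0$ and $\gamma\in(0,\nu]$ with

$$\rho\sqrt{1+2\zeta}+3\gamma/\nu\le\rho'.$$

Let $j_0=\lceil\tau^2/(\tau^2-\rho'^2)\rceil$. Then fix an integer $n>j_0$ with

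$$n\varepsilon/2>j_0(I+\varepsilon)+\log(3/\gamma).\tag{2}$$

None of these choices depends on $d$.

Call $(b_1,\dots,b_n)\in E^n$ *regular* if, for some $D\ge\nu$, all its pairwise squared distances lie in $[D^2,(1+\zeta)D^2]$. We find regular tuples by a coloring argument familiar from metric Ramsey theory (compare Bourgain et al. [1986]). Cover $[\nu^2,4]$ by finitely many intervals of ratio $1+\zeta$, and color each pair of points by an interval containing its squared distance. By Ramsey's theorem there is an $N_0$, independent of $d$, such that any $N_0$ points of $E$ at mutual distances above $\nu$ contain a regular tuple.

By hypothesis, $N_0$ independent samples from $\pi$ are this far apart with probability at least $1-N_0^2\varphi\ge1/2$. A union bound over their $n$-element subsets gives

$$\pi^{\otimes n}(\text{regular})\ge c_0:=\tfrac12\tbinom{N_0}{n}^{-1}.$$

Say that $(x,S)$ *matches* a tuple if three conditions hold:

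- the tuple is regular;
- its centroid $\bar b$ is within $\gamma$ of $x$;
- $\|\Pi_S(b_i-b_l)\|\ge\tau\|b_i-b_l\|$ for all $i,l$.

We claim that then, for any $w$, at most $j_0$ of the points have $V(b_i)\le\gamma$. Indeed,

$$\|b_i-\bar b\|^2=\frac1n\sum_l\|b_i-b_l\|^2-\frac1{2n^2}\sum_{l,l'}\|b_l-b_{l'}\|^2\le(1+2\zeta)\frac{D^2}2.$$

So $V(b_i)\le\gamma$ implies

$$\|\Pi_Sb_i-w\|\le\rho\sqrt{1+2\zeta}\,\frac D{\sqrt2}+2\gamma\le\frac{\rho'D}{\sqrt2}.$$

Suppose this holds for $j\ge1$ indices. Summing over these indices,

$$\binom j2\tau^2D^2\le\sum_{i<l}\|\Pi_Sb_i-\Pi_Sb_l\|^2\le j\sum_i\|\Pi_Sb_i-w\|^2\le\frac{j^2\rho'^2D^2}2.$$

This forces $j\le j_0$, as claimed.

Suppose now that the lemma fails. Then every $(x,S)$ has an answer $w$ with $\pi(V>\gamma)<\varphi$. A matched tuple has at least $n-j_0$ entries in that set. So each $(x,S)$ matches a random tuple with probability at most $2^n\varphi^{n-j_0}$.

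On the other hand, draw $x$ uniformly from a $\gamma$-net of $\mathcal B$, and draw $S$ uniformly and independently. By Lemma 3(b), each regular tuple is matched with probability at least $(\gamma/3)^de^{-nd(I+\varepsilon/2)-o(d)}$. Therefore

$$c_0\,(\gamma/3)^d\,e^{-nd(I+\varepsilon/2)-o(d)}\le2^ne^{-(n-j_0)d(I+\varepsilon)}.$$

For large $d$ this contradicts (2).

*Case $\beta=0$.* Now $S$ may be a line, so we argue by volume instead. Here $\varphi=\alpha^de^{-\varepsilon d}$. Put $\alpha'=\alpha e^{-\varepsilon/2}$ and $\tau=\sqrt{1-\alpha'^2}>\rho$. Let $f_r(y)=\pi(B(y,r))$, so that $\int f_r=\mathrm{vol}(r\mathcal B)$.

Let $r_j=\frac\nu2(1+1/d)^j$, and let $J=O(d\log d)$ be the first index with $r_J\ge8d$. Draw $X\sim\pi$ and, independently, $Z$ uniformly from $\mathcal B$. Set

$$Y_j=X+r_jZ,\qquad F_j=f_{r_j}(Y_j)>0.$$

Then $Y_j$ has density $f_{r_j}/\mathrm{vol}(r_j\mathcal B)$. We record three facts.

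- $F_0<\varphi$, since $B(Y_0,r_0)\subseteq B(X,\nu)$.
- $F_J=1$ whenever $\|Z\|\le1-\frac1{4d}$, which has probability at least $3/4$.
- $B(Y_{j+1},r_{j+1})\subseteq B(Y_j,(1+2/d)r_j)$. Integrating against the density of $Y_j$ gives $\mathbb E[F_{j+1}/F_j]\le(1+2/d)^d<8$.

By Markov's inequality, all $J$ ratios are at most $32J$ with probability at least $3/4$. So with probability at least $1/2$, some $F_j$ lies in $[\varphi,32J\varphi]$. Fix a $j$ for which this has probability at least $1/(2J)$. Put $r=r_j$ and $\Omega=\{y:f_r(y)\ge\varphi\}$. From the density of $Y_j$, for large $d$,

$$\mathrm{vol}(\Omega)\ge\frac{\mathrm{vol}(r\mathcal B)}{64J^2\varphi}>\mathrm{vol}\Big(\frac r{\alpha'}\mathcal B\Big).$$

The isodiametric inequality says that no set has more volume than a ball of the same diameter. Hence there are $y,y'\in\Omega$ with $\|y-y'\|>2r/\alpha'$.

Let $x$ be their midpoint, let $e$ be the unit vector along $y-y'$, and take any $S$ containing $e$. Given $w$, we may assume by symmetry that $\langle e,w-x\rangle\le0$. Every $b\in B(y,r)$ satisfies $\langle e,b-x\rangle\ge\tau\|b-x\|$ and $\|b-x\|\ge(1/\alpha'-1)\nu/2$. Thus

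$$V(b)\ge\langle e,b-w\rangle-\rho\|b-x\|\ge(\tau-\rho)(1/\alpha'-1)\nu/2.$$

Take $\gamma\le\nu$ smaller than this constant, and recall that $\pi(B(y,r))\ge\varphi$. □

We now set the parameters of the algorithm. Choose $\tau\in(\rho,1)$ with $I(\beta,\tau)\le I+\varepsilon$. Put $g=(\tau-\rho)/2$ and $\nu=g(1-\rho)/80$, and take $\gamma$ from Lemma 5.

Sample $O(d/p(\tau))$ independent subspaces and take a union bound over a $g$-net of the unit sphere. This shows that there is a family $\mathcal F$ of that size such that every unit vector $u$ has $\|\Pi_Su\|\ge\rho+g$ for some $S\in\mathcal F$. Fix such a family.

> **Algorithm 2** One phase of candidate elimination
>
> **Input:** Starting point $x$.
>
> 1. Probe $(x,S)$ for every $S\in\mathcal F$. Let $\sigma$ be the largest value of $\|\Pi_Sx-w\|$, and put $R=2\sigma/g$. If $R=0$, output $x$.
> 2. Let $E$ be a $(\gamma R/4)$-net of $\mathcal K\cap B(x,R)$, and start an empty list. While $E\ne\emptyset$:
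>    - If some $b\in E$ has $|E\cap B(b,\nu R)|\ge\varphi|E|$, add $b$ to the list and remove this ball from $E$.
>    - Otherwise make the probe of Lemma 5, and remove all points with $V>\gamma R$.
> 3. While two list entries $b,b'$ are more than $6\nu R/(1-\rho)$ apart, probe their midpoint with a subspace containing $b-b'$. Discard the one with the larger violation, breaking ties arbitrarily.
> 4. Output any remaining entry, or $x$ if the list is empty.

**Theorem 3.** Fix $\kappa>1$. If $d\to\infty$ with $k\ge2$ and $k/d\to\beta\in[0,\rho^2]$, then

$$C(d,k,\kappa)=\exp\big(d\,I(\beta,\rho)+o(d)\big).$$

*Proof.* The lower bound follows from Theorem 1, using Lemma 3(a) if $\beta<\rho^2$ and $p(\rho)\le1$ if $\beta=\rho^2$.

For the upper bound we apply Lemma 2 to Algorithm 2. Initially $|E|\le(9/\gamma)^d$, and each pass through step 2 removes at least a fraction $\varphi$ of $E$. So there are $O(d/\varphi)$ passes. This also bounds the length of the list, and hence the number of probes in step 3. Together with Lemma 3(a), we get $N\le e^{d(I+\varepsilon)+o(d)}$.

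By (1) and the choice of $\mathcal F$,

$$gv-2\Delta\le\sigma\le2v+2\Delta.$$

All base points and the output lie in $\mathcal K\cap B(x,R)$. They are therefore within $v+R\le5(v+\Delta)/g$ of $a$. If $\Delta>\gamma v/4$, this already gives $\|x^+-a\|\le25\Delta/(g\gamma)$.

Suppose instead that $\Delta\le\gamma v/4$. Since $\gamma\le g$, we have $v\le R\le5v/g$. So some net point $b_0$ is within $\gamma R/4$ of $a$. In every probe, $V(b_0)\le2\Delta+\gamma R/2\le\gamma R$. Thus $b_0$ can leave $E$ only as part of a ball, whose center $b^*$ enters the list. This center satisfies $\|b^*-a\|\le2\nu R$, and $V(b^*)\le3\nu R$ in every probe.

In step 3 we have $V(b)+V(b')\ge(1-\rho)\|b-b'\|>6\nu R$. The discarded entry has violation above $3\nu R$, so $b^*$ survives. It follows that

$$\|x^+-a\|\le\frac{6\nu R}{1-\rho}+2\nu R\le\frac{gR}{10}\le\frac v2.$$

Lemma 2 applies with $\theta=1/2$, $C_1=5/g$ and $C_2=25/(g\gamma)$, none of which depends on $d$. Hence $\limsup\frac1d\log C\le I+\varepsilon$, and $\varepsilon$ was arbitrary. □

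## 6 d+1−c point feedback in fixed dimension

Now let $d$ be fixed, let $\kappa\ge2$, and let $c=d+1-k\in\{1,\dots,d-1\}$ be the number of missing queries. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $d$. Algorithm 2 loses powers of $\kappa$, so we build a different phase from a distance test. In this section,

$$\gamma=\alpha/70,\qquad\Lambda=72d/\alpha^2.$$

We will twice use the inequality

$$\sqrt{1-\alpha^2/2}-\rho\ge\alpha^2/4.\tag{3}$$

We also use the centerpoint theorem [Rado, 1946]. It states that the convex hull of a finite set in $\mathbb R^d$ contains a point such that every closed half-space containing that point contains at least a fraction $1/(d+1)$ of the set.

**Lemma 6.** For $x\in\mathcal K$ and $R>0$ there is a deterministic procedure $\mathrm{Test}(x,R)$ that reports *near* or *far*. It uses $\lesssim\alpha^{-c}\log\kappa$ probes, all based in $\mathcal K\cap B(x,2R)$. When it is run inside a phase:

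(i) if $\|a-x\|\le R$ and $\Delta\le\gamma R$, it reports near;

(ii) if $3\sqrt dR\le\|a-x\|\le\Lambda R$ and $\Delta\le\gamma\|a-x\|$, it reports far.

*Proof.* For each of the $2d$ signed coordinate vectors $e$, consider the convex sets

$$\mathcal K_1=\mathcal K\cap B(x,R),\qquad \mathcal K_2=\Big\{b\in\mathcal K\cap B(x,\Lambda R):\langle e,b-x\rangle\ge\max\big(3R,\|b-x\|/\sqrt d\big)\Big\}.$$

Let $E_i$ be a $\gamma R$-net of $\mathcal K_i$, so that $\log(1+|E_i|)\lesssim\log\kappa$. We delete points, as described below, until $E_1$ or $E_2$ is empty. The test reports far if $E_2$ ends up nonempty for some $e$, and near otherwise.

*Choosing the subspace.* Put $h(b)=R$ on $\mathcal K_1$ and $h(b)=\langle e,b-x\rangle$ on $\mathcal K_2$. For an affine subspace $A$, define the convex sets

$$U_i(A)=\{b\in\mathcal K_i:\mathrm{dist}(b,A)\le\gamma h(b)\}.$$

Let $M_i(A)$ be the fraction of the current $E_i$ that lies in $U_i(A)$. Consider $A=o+S$, with $o$ uniform in $B(x,2R)$ and $S$ uniform and independent of $o$.

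A point of $\mathcal K_1$ lies in $U_1(A)$ with probability $\Theta_d(\gamma^c)$, even conditionally on $S$. A point $b\in\mathcal K_2$ has $\|b-o\|\ge h(b)/3$. By Lemma 3(c) it lies in $U_2(A)$ with probability $\lesssim\gamma^c$. Hence $\mathbb E[M_1+M_2]\lesssim\gamma^c$.

For $b_1\in\mathcal K_1$ and $b_2\in\mathcal K_2$ we have $\|b_2-b_1\|\le2\sqrt d\,h(b_2)$. So with probability $\gtrsim\gamma^c$, the subspace satisfies $\|\Pi_S^\perp(b_2-b_1)\|\le\gamma h(b_2)/2$. For such $S$, if $b_1\in U_1(A)$ then $b_2\in U_2(A)$, because $R\le h(b_2)/3$. Hence $\mathbb E[M_1M_2]\gtrsim\gamma^{2c}$.

Since $M_1M_2\le\min(M_1,M_2)(M_1+M_2)$, some $A$ has $\min(M_1,M_2)\gtrsim\gamma^c$. Fix such an $A$, with direction $S$.

*Choosing the base point.* Let $y_i\in U_i(A)$ be a centerpoint of $E_i\cap U_i(A)$. Choose $y=(1-\lambda)y_1+\lambda y_2$, with $\lambda\in[0,1]$, so that $\|y-x\|=2R$. Probe $(y,S)$ and put $z=\Pi_Sy-w$. For $i=1,2$, delete every $b\in E_i\cap U_i(A)$ with $\langle z,y-b\rangle\le0$.

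The region $\{b:\langle z,y-b\rangle\le0\}$ is a closed half-space or all of $\mathbb R^d$, and it contains $y_1$ or $y_2$. So every probe deletes a fraction $\gtrsim\gamma^c$ of $E_1$ or of $E_2$. This proves the bound on the number of probes.

*Correctness.* Under (i), $a\in\mathcal K_1$. Under (ii), $a\in\mathcal K_2$ for some $e$. In both cases $\Delta\le\gamma\max(R,\|a-x\|)$. It therefore suffices to show that a net point $b$ with $\|b-a\|\le\gamma R$ is never deleted.

Suppose that such a $b$ is deleted in round $t$, and put $D=\|b-y\|$. Then $D\ge\max(R,h(b)/3)$. We have

$$\lambda h(y_2)=\langle e,y-x\rangle-(1-\lambda)\langle e,y_1-x\rangle\le3R,$$

so $\mathrm{dist}(y,A)\le4\gamma R$ by convexity. Hence $\|\Pi_S^\perp(b-y)\|\le7\gamma D=\alpha D/10$. Also $\|a-x\|\le\gamma R+D+2R\le4D$. This gives $\Delta\le4\gamma D$ and $\|x_t^*-b\|\le5\gamma D\le\alpha D/10$.

The vector $u=y-x_t^*$ therefore satisfies

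$$\|u\|\ge0.9D,\qquad\|\Pi_S^\perp u\|\le\alpha D/5,\qquad\langle z,u\rangle\le\|z\|\,\alpha D/10.$$

Expanding the square and minimizing over $\|z\|$,

$$\|\Pi_Sx_t^*-w\|^2=\|\Pi_Su-z\|^2\ge\|u\|^2-\frac{\alpha^2D^2}{25}-\frac{\alpha^2D^2}{100}\ge\Big(1-\frac{\alpha^2}2\Big)\|u\|^2.$$

By (3), $V(x_t^*)\ge\alpha^2D/5$. But Lemma 1 gives $V(x_t^*)\le\alpha/T\le\alpha\Delta\le4\alpha^2D/70$, a contradiction. □

By Lemma 3(c) and a union bound over an $(\alpha/40)$-net of the sphere, there is a family $\mathcal F'$ of $\lesssim\alpha^{-c}\log\kappa$ subspaces such that every unit vector $u$ has $\|\Pi_S^\perp u\|\le\alpha/20$ for some $S\in\mathcal F'$.

> **Algorithm 3** One phase of distance testing
>
> **Input:** Starting point $x$.
>
> 1. Probe $(x,S)$ for every $S\in\mathcal F'$. Let $\sigma$ be the largest value of $\|\Pi_Sx-w\|$. If $\sigma=0$, output $x$.
> 2. Set $R=\sigma/3$. While $R<5\sigma/\alpha^2$ and $\mathrm{Test}(x,R)$ reports far, double $R$.
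> 3. Set $R'=R/(12\sqrt d)$. Run $\mathrm{Test}(x',R')$ for each $x'$ in an $R'$-net of $\mathcal K\cap B(x,3\sqrt dR)$.
> 4. Output any $x'$ that was reported near, or $x$ if there is none.

**Theorem 4.** For $2\le k\le d$ and $\kappa\ge2$,

$$\kappa^{(d+2-k)/2}\ \lesssim\ C(d,k,\kappa)\ \lesssim\ \kappa^{(d+2-k)/2}\log^2\kappa.$$

*Proof.* We have $\kappa^{-1/2}\le\alpha\le2\kappa^{-1/2}$ and $\rho\ge1/3$. By Lemma 3(c), $p(\rho)=\Pr[\|\Pi_S^\perp u\|<\alpha]\lesssim\alpha^c$. Theorem 1 then gives $C\gtrsim\alpha^{-c-1}$, which is the lower bound.

Algorithm 3 runs $\lesssim\log\kappa$ tests, so $N\lesssim\alpha^{-c}\log^2\kappa$. By (1), $\sigma\le2v+2\Delta$. By Lemma 6(i), $R$ is not doubled once $R\ge\max(v,\Delta/\gamma)$. Hence the final $R$ satisfies

$$R\le2\max(v,\Delta/\gamma).$$

All base points and the output are within $4\sqrt dR$ of $x$. Their distance to $a$ is therefore $\lesssim v+\Delta/\alpha$. If $\Delta>\gamma v/(36d)$, this gives $\|x^+-a\|\lesssim\Delta/\alpha$.

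Suppose instead that $\Delta\le\gamma v/(36d)$, so that $R\le2v$. In some round $t$ of step 1, $\|\Pi_S^\perp(x-a)\|\le\alpha v/20$. The vector $u=x-x_t^*$ then has $\|u\|\ge0.9v$ and $\|\Pi_S^\perp u\|\le\alpha v/10$. By Lemma 1 and (3),

$$\sigma\ge\|\Pi_Su\|-\rho\|u\|-\alpha\Delta\ge\frac{\alpha^2\|u\|}4-\frac{\alpha^2v}{70}\ge\frac{\alpha^2v}5.$$

Thus $v\le5\sigma/\alpha^2\le\Lambda R$. If step 2 stopped because $R\ge5\sigma/\alpha^2$, then $v\le R$. Otherwise its last test reported near, and Lemma 6(ii) gives $v<3\sqrt dR$. In both cases $a\in B(x,3\sqrt dR)$ and $\Delta\le\gamma R'$.

By Lemma 6(i), some net point in step 3 is reported near. Every net point is within $6\sqrt dR=72dR'\le\Lambda R'$ of $a$. By Lemma 6(ii), any point reported near is within $3\sqrt dR'=R/4\le v/2$ of $a$.

Lemma 2 now applies with $\theta=1/2$, $C_1\lesssim1$ and $C_2\lesssim1/\alpha$. It gives $C\lesssim\alpha^{-c-1}\log^2\kappa$. □

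## 7 Numerical values

The table evaluates the formulas of Theorems 2 and 3. It does not report simulations. Bases are rounded, and factors $e^{o(d)}$ are omitted.

| $\kappa$ | threshold $\rho^2$ | $C$ for $k=2$ | $C$ for $k\approx d/2$ |
|---|---|---|---|
| 2 | 0.111 | $1.06^d$ | bounded |
| 10 | 0.669 | $1.74^d$ | $1.03^d$ |
| 100 | 0.961 | $5.05^d$ | $1.6^d$ |

The last row has the condition number of the least-squares experiment in Kimpara [2020]. At that condition number, giving up $5\%$ of the $d+1$ queries makes the worst-case regret exponential in $d$. Giving up $3\%$ leaves it bounded independently of $d$.

Algorithm 1 is computationally efficient. Algorithms 2 and 3 search over nets and subspaces, and we make no claim about their running time. We do not know whether the logarithmic factor in Theorem 4 can be removed.

## References

Alekh Agarwal, Ofer Dekel, and Lin Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, pages 28–40, 2010.

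Jean Bourgain, Tadeusz Figiel, and Vitali Milman. On Hilbertian subsets of finite metric spaces. *Israel Journal of Mathematics*, 55:147–152, 1986.

Marianna Csörnyei, Antti Käenmäki, Tapio Rajala, and Ville Suomala. Upper conical density results for general measures on $\mathbb R^n$. *Proceedings of the Edinburgh Mathematical Society*, 2010. arXiv:1701.08602.

Sanjoy Dasgupta and Anupam Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

Abraham D. Flaxman, Adam Tauman Kalai, and H. Brendan McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

Phillip Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

Dhamma Kimpara. Between bandit and full-information: Regret bounds for online gradient descent. Manuscript, 2020.

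Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

Aryan Mokhtari, Shahin Shahrampour, Ali Jadbabaie, and Alejandro Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. In *CDC*, pages 7195–7201, 2016.

Robb J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Richard Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21:291–300, 1946.

Wendao Wu, Haihan Zhang, Chenheng Zhang, Yanyi Li, Chunyuan Zheng, Cong Fang, Haoxuan Li, and Zhouchen Lin. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.

Tianbao Yang, Lijun Zhang, Rong Jin, and Jinfeng Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. In *ICML*, 2016.

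Haishan Ye. Logarithmic high-probability regret for online convex optimization with two-point bandit feedback. arXiv:2603.25029, 2026.

Hang Yu, Yu-Hu Yan, and Peng Zhao. Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.
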